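# The Arbitrarily Varying Gaussian Multihop Relay Channel: A Square-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a line of $N$ Gaussian arbitrarily varying channels, joined by causal relays and used without feedback. Each hop has its own frequency band and its own oblivious jammer, and the constraints limit the energy of the whole transmission. For identical hops with input constraint $\Omega$, state constraint $\Lambda$ and noise variance $\sigma^2$, the random code capacity is
$$\tfrac12\ln\Big(1+\frac{\Omega}{\sigma^2+\sqrt N\,\Lambda}\Big),$$
up to a universal factor in the signal-to-noise ratio, and hence to within 7 bits. It vanishes like $N^{-1/2}$, although the minimum cut does not depend on $N$. For unequal hops, adding the jammer-to-signal ratios in Euclidean norm gives the capacity to within $O(\log\log N)$ bits.

The deterministic code capacity is positive exactly when every transmitter has more power than its jammer. For identical hops with $\Omega>\Lambda$ and $N\to\infty$, it is of order $(\Omega-\Lambda)/(\sqrt N\Lambda)$.

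## I. Introduction

A relay that decodes prevents noise from accumulating, so a line of Gaussian channels has the capacity of its weakest hop. This paper asks how much of that principle survives when the noise is chosen by a jammer.

A single hop is well understood. The Gaussian arbitrarily varying channel (AVC) is $\mathbf Y=\mathbf X+\mathbf S+\mathbf Z$. Here $\|\mathbf X\|^2\le n\Omega$, the state is arbitrary subject to $\|\mathbf S\|^2\le n\Lambda$, and $\mathbf Z$ is white Gaussian noise of variance $\sigma^2$. Put $\mathsf G(x)=\frac12\ln(1+x)$. Hughes and Narayan [1] showed that the random code capacity is $\mathsf G(\Omega/(\sigma^2+\Lambda))$, so the jammer is no worse than white noise. Csiszár and Narayan [2] showed that deterministic codes attain this rate if $\Omega>\Lambda$, and no positive rate otherwise.

Pereg and Steinberg [3], [4] added a jammer to the Gaussian relay channel with sender frequency division (SFD). Their expression for the random code capacity is the white-noise capacity of El Gamal and Zahedi [5]. Other results point the same way. Gaussian noise is the worst independent i.i.d. additive noise in a network [6]. An unconstrained AVC in a network can be replaced by a bit pipe when its two ends can share randomness [7]. For a line of jammed hops, one would therefore expect the capacity
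$$\min_k\ \mathsf G\Big(\frac{\Omega_k}{\sigma_k^2+\Lambda_k}\Big).\tag{1}$$

Decode-forward attains (1) if the state energy is bounded separately in every block of a block Markov scheme, as it is in the deterministic code analysis of [3]. The standard constraint, which is the one defined in [3], bounds only the total energy. The jammers may then attack the hops one after another. Hoza and Schulman [8] used such an attack to show that a path of $N$ binary links tolerates a per-link error rate of order $1/N$ only. Erasure budgets also add up in multihop streaming [9].

In the Gaussian setting the relays can respond by moving their own energy. We determine the outcome up to constants: $N$ identical jammers act as one jammer of power $\sqrt N\Lambda$. The converse holds for all codes. Each jammer sends a single pulse at a random time, and the pulses form more disjoint barriers than the relays can pay to cross. In the matching scheme, each relay uses a power that grows exponentially with its lag behind a fixed timetable. Without common randomness, we show that on a long line $\Omega$ is further replaced by $\Omega-\Lambda$, again up to constants. To our knowledge, these are the first matching bounds for this network. No result of [3] or [4] is used.

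Several tools are borrowed. Cuts that move in time go back to Ford and Fulkerson [10], and appear in network coding converses in [11]. Our barriers are counted by the recursion for queues in series [12]. The scheme uses superposition coding [13], random linear coding on a line [14], and an exponential potential of the multiplicative-weights type [15]. Relays that adapt to upstream losses appear in [9]. The rate cost of forwarding an impostor's message is exhibited in [7].

## II. Definitions

### A. Notation

Rates are in nats. Boldface letters denote sequences, $Y^i$ denotes the first $i$ symbols of $\mathbf Y$, and $[i:j]=\{i,\dots,j\}$. The blocklength $n$ tends to infinity with $N$ fixed.

### B. Channel Description

The nodes are $0,1,\dots,N$. Node $0$ is the sender and node $N$ is the destination. Hop $k$ leads from node $k-1$ to node $k$:
$$\mathbf Y_k=\mathbf X_k+\mathbf S_k+\mathbf Z_k,\qquad \|\mathbf X_k\|^2\le n\Omega_k,\qquad\|\mathbf S_k\|^2\le n\Lambda_k .$$
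The sequences $\mathbf Z_k$ are independent, with i.i.d. $\mathcal N(0,\sigma_k^2)$ entries. All the parameters $\Omega_k,\Lambda_k,\sigma_k^2$ are positive. The jammers know the code, but they observe neither the message, the signals nor the common randomness. There is no feedback, except in part 2 of Theorem 6.

### C. Coding

A code of rate $R$ has a message $M$ uniform on $[1:e^{nR}]$, an encoder $\mathbf X_1=\mathbf f(M)$, relay functions $X_{k+1,i}=f_{k,i}(Y_k^{i-1})$ for $i\in[1:n]$, and a decoder $\hat M=\hat M(\mathbf Y_N)$. The input constraints must hold for all arguments. In a random code, all these maps also depend on a common random variable $\Theta$.

A rate is achievable if the average error probability tends to zero, uniformly over the admissible $(\mathbf s_1,\dots,\mathbf s_N)$. The supremum of achievable rates is $\mathbb C$ for deterministic codes and $\mathbb C^\star$ for random codes.

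## III. Main Results

### A. Random Code Capacity

Let $z=\max_k\sigma_k^2/\Omega_k$ and $b_k=\Lambda_k/\Omega_k$, and let $b_{(1)}\ge\dots\ge b_{(N)}$ be the sorted ratios. Define
$$\underline b=\max_k\sqrt k\,b_{(k)},\qquad \overline b=\min_{\{\mathcal K_c\}}\sum_c\sqrt{|\mathcal K_c|}\,\max_{k\in\mathcal K_c}b_k,$$
where the minimum is over the partitions of $[1:N]$. Let
$$\mathsf R_{low}=\mathsf G\Big(\frac1{400(z+\overline b)}\Big),\qquad\mathsf R_{up}=\mathsf G\Big(\frac{21}{z+\underline b}\Big).$$

**Theorem 1.** For every $N$ and all parameters, $\mathsf R_{low}\le\mathbb C^\star\le\mathsf R_{up}$.

Theorem 1 is proved in Appendix A. To compare the bounds, note that
$$\underline b\le\|b\|_2\le\overline b\le(1+\log_2N)\,\underline b .$$
The last inequality follows by placing the ranks $[2^c:2^{c+1}-1]$ in one class. Hence
$$\Big|\mathbb C^\star-\mathsf G\Big(\frac1{z+\|b\|_2}\Big)\Big|\le\frac12\ln\big(8400(1+\log_2N)\big).$$
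For identical hops, $\underline b=\overline b=\sqrt N\Lambda/\Omega$.

**Corollary 2.** For $N$ identical hops, let $\Gamma=\Omega/(\sigma^2+\sqrt N\Lambda)$. Then
$$\mathsf G(\Gamma/400)\le\mathbb C^\star\le\mathsf G(21\,\Gamma).$$

These bounds differ by less than 7 bits, and their ratio is bounded. The constants are not optimized, and the upper bound improves on (1) only for long lines. The exact capacity remains open.

**Example 1.** Let $b_k=k^{-\alpha}$, with $z$ fixed. If $0\le\alpha<\frac12$, both $\underline b$ and $\overline b$ have order $N^{1/2-\alpha}$, so $\mathbb C^\star$ has order $N^{\alpha-1/2}$. If $\alpha>\frac12$, then $\overline b$ is bounded, and a fixed positive rate is achievable on lines of every length.

The lower bound rests on the following lemma. There, $q_k(t)$ is the lag of node $k$ after round $t$, $w_k(t)$ is the loss on hop $k$, and $p_k(t)$ is its relative power.

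**Lemma 3.** Let $B,N$ be positive integers, $h=B/(5\sqrt N)$ and $d=eh^2/B$. Let $w_k(t)\in\{0\}\cup[1,\infty)$ for $k\in[1:N]$, $t\in[1:B]$. Set $q_0(t)=q_k(0)=0$ and
$$q_k(t)=\max\{q_{k-1}(t),\ q_k(t-1)-1+w_k(t)\},\tag{2}$$
$$p_k(t)=1+\exp\Big(\frac{q_{k-1}(t)-(k-1)d}{h}\Big).\tag{3}$$
If $\sum_tp_k(t)w_k(t)\le h$ for every $k$, then $\sum_tp_k(t)\le2.2B$ for every $k$, and $q_N(B)\le B/2$.

The upper bound uses a property of random words. A *staircase* in a word $\omega$ over $[1:D]$ is a sequence of positions $a_1<\dots<a_D$ with $\omega_{a_j}=j$.

**Lemma 4.** A uniformly random word of length $6D^2$ over $[1:D]$ contains $D$ disjoint staircases with probability at least $15/16$.

The lemmas are proved in Appendices B and C.

### B. Deterministic Code Capacity

**Theorem 5.**

1. If $\Omega_k\le\Lambda_k$ for some $k$, then $\mathbb C=0$.
2. Otherwise $\mathbb C\ge\mathsf R'_{low}>0$, where $\mathsf R'_{low}$ is $\mathsf R_{low}$ with each $\Omega_k$ replaced by $\Omega_k-\Lambda_k$.
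3. For identical hops with fixed $\sigma^2$ and $\Omega>\Lambda$,
$$\frac{\Omega-\Lambda}{800\,\Lambda}\le\liminf_{N\to\infty}\sqrt N\,\mathbb C\le\limsup_{N\to\infty}\sqrt N\,\mathbb C\le\frac{9(\Omega-\Lambda)}{\Lambda}.$$

Theorem 5 is proved in Appendix D. On a long line of identical hops, $\mathbb C/\mathbb C^\star$ is thus of order $1-\Lambda/\Omega$. It can be positive and arbitrarily small, whereas on one hop it is $0$ or $1$.

## IV. Power Control, Feedback and Sender Frequency Division

The square root depends on each relay reacting to upstream attacks while being unable to observe the attack on its own outgoing hop.

**Theorem 6.**

1. Consider identical hops, and divide the block into $\lceil N/2\rceil$ equal slots. Suppose every node must allot its energy to the slots in advance, possibly using $\Theta$. Then no rate above $\mathsf G(4\Omega/(N\Lambda))$ is achievable.
2. For arbitrary hops, suppose each node may send its predecessor a number of noiseless feedback bits that depends on the rate but not on $n$. Then the random code capacity is (1).

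The proof is in Appendix E.

Coherent cooperation over a bounded range does not change the exponent. In a line *with SFD of range $r$*, each node divides its power $\Omega$ among the bands of the next $r$ nodes:
$$\mathbf Y_k=\sum_{u=\max(0,k-r)}^{k-1}\mathbf X_{u\to k}+\mathbf S_k+\mathbf Z_k .$$
For $N=r=2$, this is the channel of [3], with noise and jamming in both bands.

**Corollary 7.** For a line with SFD of range $r$, identical parameters, and $N$ a multiple of $r$,
$$\mathsf G(\Gamma/400)\le\mathbb C^\star\le r\,\mathsf G\Big(\frac{21\,r\,\Omega}{\sigma^2+\sqrt{N/r}\,\Lambda}\Big).$$

The proof is in Appendix F.

## Appendix A: Proof of Theorem 1

Rescale each hop so that $\Omega_k=1$, $\Lambda_k=b_k$ and $\sigma_k^2\le z$.

### A. Lower Bound

We first build a block code on which the jammer must pay for each packet it destroys. Let $u_j=\sum_{i=1}^j(2^i-1)=2^{j+1}-j-2$.

**Lemma 8.** Fix $J\ge2$, $0<g\le1$, $0<r<\mathsf G(g)$ and $P>0$. For a hop with noise variance $\sigma^2$, there is a random code of length $\ell$ for $J$ packets, each with at most $e^{\ell r}$ values, such that with probability tending to one:

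- the transmitted energy is $\ell Pgu_J+o(\ell)$;
- the decoder returns the packets $L+1,\dots,J$ correctly and declares the others lost, where $LP\le\sigma^2+\|\mathbf s\|^2/\ell$.

The convergence is uniform over the packets, and over states with $\|\mathbf s\|^2/\ell$ bounded.

*Proof.* Draw the codewords of layer $j$ independently and uniformly from the sphere of squared radius $\ell Pg(2^j-1)$. Transmit the sum of the $J$ selected codewords. Choose $\theta>0$ with $r<-\frac12\ln(1-\theta^2)$ and $\theta^2<g/(1+g)$.

For $j=J,J-1,\dots,1$, the decoder looks for a unique layer-$j$ codeword whose normalized correlation with the residual is at least $\theta$, and subtracts it. If it finds none, it stops with $L=j$. If it never stops, $L=0$.

Let $\mathbf y_j$ be the sum of the state, the noise and the transmitted layers $1,\dots,j$. A wrong codeword is independent of $\mathbf y_j$, so it passes the test with probability at most $(1-\theta^2)^{(\ell-1)/2}$. The union bound excludes all wrong codewords.

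By Chebyshev's inequality, the inner products between distinct summands are $o(\ell)$ with probability tending to one. This gives the energy claim. It also shows that the true codeword has positive correlation with $\mathbf y_j$, with square
$$\frac{g(2^j-1)}{g(2^j-1)+gu_{j-1}+v/P}+o(1),\qquad v=\sigma^2+\|\mathbf s\|^2/\ell .$$
If $v\le jP$, then $gu_{j-1}+v/P\le u_{j-1}+j=2^j-1$, and the fraction is at least $g/(1+g)$. Hence the decoder stops at layer $j$ only if $v>jP$. ∎

*Parameters.* Let $\gamma=1/(z+\overline b)$ and $\nu=z+6\overline b\le6/\gamma$. Choose $J\ge2$ and $g\le1$ with
$$14\,g\,u_J\le\gamma.\tag{4}$$
Fix $r<\mathsf G(g)$ and an even $B\ge5N$. Divide the $n$ channel uses into $B+N-1$ blocks. Round $t\in[1:B]$ of hop $k$ takes place in block $t+k-1$, just after round $t$ of hop $k-1$. Each block has a control part of length $o(n)$ and a data part of length $\ell$, so $n/\ell\le1.2B$ for large $n$. All rounds use independent common randomness.

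*Encoding and relay encoding.* Let $\mathbb F$ be a field with $\ell\le|\mathbb F|\le2\ell$. The message consists of $K=(J-\frac32)B$ vectors over $\mathbb F$. A packet is a linear combination of these vectors, together with its $K$ coefficients. Thus each vector can carry $\ell r-O(\ln\ell)$ nats.

In round $t$, node $k-1$ draws $J$ packets independently and uniformly from the span of those it holds. The sender holds the whole $K$-dimensional space. The packets are sent by Lemma 8 with $P=\nu\,\pi_k(t)$, where $\pi_k(t)\ge1$ is defined below. Let $L_k(t)$ be the number of lost packets.

In the control part, node $k-1$ sends the numbers $L_{k'}(t)$ for all $k'<k$. These form a bounded number of bits. Each bit is sent as $\pm n^{3/8}$ times a uniformly random unit vector of dimension $\lceil\sqrt n\rceil$. By Chebyshev's inequality, a correlation detector errs with probability at most $(b_k\sqrt n+z)/n^{3/4}$. The energy spent on control is $o(n)$.

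*Power control.* Take a partition attaining $\overline b$, and let
$$\eta_c=\sqrt{|\mathcal K_c|}\,\max_{k\in\mathcal K_c}b_k\big/\,\overline b,\qquad\text{so that }\sum_c\eta_c=1 .$$
Run the recursion (2)–(3) separately for each class $c$, along the hops of that class in their natural order. Use $|\mathcal K_c|$ in place of $N$, and the losses $w=L/\eta_c\in\{0\}\cup[1,\infty)$. Let $\pi_k(t)$ be the value of (3) at hop $k$.

This value depends only on upstream losses up to round $t$, so both ends of the hop know it. It ranges over a finite set that does not depend on $n$. A node falls silent if it is about to violate its input constraint. We analyze the scheme without this rule, and show that the rule is invoked with vanishing probability.

*Decoding.* The destination solves for the message if its packets span a space of dimension $K$.

*Analysis of probability of error.* Fix admissible states. The number of rounds is bounded, so with probability tending to one all control bits are correct and Lemma 8 applies in every round.

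Let $\ell\lambda_k(t)$ be the state energy in the data part of round $t$ on hop $k$. If $L_k(t)\ge1$, then
$$\lambda_k(t)\ge\nu\,\pi_k(t)L_k(t)-z\ge6\overline b\,\pi_k(t)L_k(t).$$
Since $\sum_t\lambda_k(t)\le1.2Bb_k$, every $k\in\mathcal K_c$ satisfies
$$\sum_t\pi_k(t)\frac{L_k(t)}{\eta_c}\le\frac{Bb_k}{5\overline b\,\eta_c}\le\frac{B}{5\sqrt{|\mathcal K_c|}} .$$
So Lemma 3 applies to each class. In particular, by (4), each node spends energy at most
$$2.2B\ell\,\nu gu_J+o(n)\le\tfrac{13.2}{14}\,n+o(n)<n .$$

Let $A_k(t)$ be the dimension held by node $k$ after round $t$. Its space is contained in that of node $k-1$. Take the packets of a round in the order $J,\dots,1$. As long as the two spaces differ, each packet is new to node $k$ with probability at least $1-1/|\mathbb F|$. Hence, with probability tending to one,
$$A_k(t)=\min\{A_{k-1}(t),\ A_k(t-1)+J-L_k(t)\}\quad\text{for all }k,t.\tag{5}$$

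Let $q^c_k(t)$ be the lag in class $c$ at its last hop in $[1:k]$, or zero if there is no such hop. Put $Q_k(t)=\sum_c\eta_cq^c_k(t)$. By (2), each lag drops by at most one per round, and
$$Q_k(t)\ge\max\{Q_{k-1}(t),\ Q_k(t-1)-1+L_k(t)\}.$$
Induction on $k+t$ in (5) now gives
$$A_k(t)\ge\min\{K,\ (J-1)t-Q_k(t)\}.$$
By Lemma 3, $Q_N(B)\le B/2$. Thus $A_N(B)=K$, and decoding succeeds. Letting $B\to\infty$ and $r\to\mathsf G(g)$ yields $\mathbb C^\star\ge(J-\frac32)\mathsf G(g)$.

It remains to choose $J$ and $g$. If $\gamma\le56$, take $J=2$ and $g=\gamma/56$. The rate is $\mathsf G(\sqrt{1+g}-1)\ge\mathsf G(0.4g)=\mathsf G(\gamma/140)$.

If $\gamma>56$, take $g=1$ and the largest $J$ satisfying (4). The rate is $\mathsf G(2^{J-3/2}-1)$. For every $J\ge2$ we have $u_{J+1}\le27(2^{J-3/2}-1)$. Since $\gamma<14u_{J+1}$, the rate is at least $\mathsf G(\gamma/378)$. ∎

### B. Upper Bound

We need a converse for a cut that moves downstream with time. We state it in a form that also serves in Appendix D.

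Let $\mathbf S_1,\dots,\mathbf S_N$ be random, independent of each other and of the message, the common randomness and the noise. A *moving cut* consists of a node $k_0$, a time $i_0$, and a nondecreasing map
$$\kappa:[i_0+1:n]\to[k_0+1:N],$$
where $i_0=0$ if $k_0=0$. For $i>i_0$, write $x_i=X_{\kappa(i),i}$ and $\xi_i=S_{\kappa(i),i}$. Let
$$V=(\Theta,Y_{k_0}^{i_0}),\qquad\Psi=\big(M,\Theta,(\mathbf S_k,\mathbf Z_k)_{k\le k_0}\big).$$

**Lemma 9.** Suppose the $\xi_i$ are i.i.d. $\mathcal N(0,\nu)$ and independent of all other state symbols. Let $\mathcal A$ be an event determined by $\Psi$ such that, almost surely, $\Pr(M=m,\mathcal A\mid V)\le e^{-nR'}$ for all $m$. Split $[i_0+1:n]$ into intervals $I_1,I_2$, possibly empty, and fix constants $P_1,P_2\ge0$. Let $\mathcal B$ be the event that $\sum_{i\in I_a}x_i^2\le|I_a|P_a$ for $a=1,2$. Then every code satisfies
$$\Pr(\mathcal A,\mathcal B,\hat M=M)\le\exp\Big(-nR'+\sum_a|I_a|\,\mathsf G(P_a/\nu)+n^{3/4}\Big)+O(n^{-1/2}).$$

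*Proof.* Let $U_i=x_i+\xi_i$. Let $W$ collect all noise and state symbols of the hops $k>k_0$, except the $\xi_i$. Then $W$ is independent of $\Psi$.

The estimate $\hat M$ is a function of $(V,W,\mathbf U)$. Indeed, $(V,W)$ determines $Y_{k,i}$ for $k\ge k_0$ and $i\le i_0$. For $i>i_0$, induction shows that $Y_{k,i}$ is determined for all $k\ge\kappa(i)$. For $k=\kappa(i)$, use $U_i$. For $k>\kappa(i)$, the past of node $k-1$ is already determined, because $\kappa$ is nondecreasing.

Also, $x_i$ is a function of $\Psi$, $W$ and the earlier symbols of $\mathbf U$. Let $\varphi$ be the product density with $\mathcal N(0,\nu+P_a)$ components on $I_a$. Then
$$\ln\frac{p(\mathbf U\mid\Psi,W)}{\varphi(\mathbf U)}=\sum_a\sum_{i\in I_a}\Big[\mathsf G\Big(\frac{P_a}\nu\Big)+\frac{x_i^2-P_a}{2(\nu+P_a)}+\frac{2x_i\xi_i+\xi_i^2-\nu}{2(\nu+P_a)}-\frac{\xi_i^2-\nu}{2\nu}\Big].$$
On $\mathcal B$, the second terms have a nonpositive sum. The last two terms form a martingale. Its variance is $O(n)$, because $\sum_ix_i^2\le n\sum_k\Omega_k$.

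Hence on $\mathcal B$, outside an event of probability $O(n^{-1/2})$, the log-likelihood ratio is at most $\Delta=\sum_a|I_a|\mathsf G(P_a/\nu)+n^{3/4}$. If $\mathbf U$ were instead drawn from $\varphi$, independently of $(\Psi,W)$, the event $\{\mathcal A,\ \hat M(V,W,\mathbf U)=M\}$ would have probability at most $e^{-nR'}$. Changing measure costs a factor of at most $e^\Delta$. ∎

Let $R$ be achievable. White Gaussian jamming on a single hop shows that $R$ is at most (1). Therefore
$$R\le\mathsf G(1/z)\quad\text{and}\quad R\le\mathsf G(1/b_{(1)}).\tag{6}$$

Let $k$ attain $\underline b$. If $k<384$, then (6) gives $R\le\mathsf G(20/\underline b)$. Otherwise let $D=\lfloor\sqrt{k/6}\rfloor\ge8$. Select $6D^2$ hops whose state constraints are at least $b_{(k)}$, and number them in their order along the line.

Take $n$ divisible by $D$, and divide the block into $D$ equal slots. Draw a uniform word $\omega\in[1:D]^{6D^2}$. The jammer of the $a$th selected hop sends a *pulse*: i.i.d. $\mathcal N(0,\nu)$ symbols in slot $\omega_a$, with $\nu<Db_{(k)}$. All other state symbols are zero. The state constraints hold with probability tending to one, so the error probability tends to zero.

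Let $E_a$ be the input energy of the $a$th selected hop in slot $\omega_a$. Its input depends only on upstream pulses, so it is independent of $\omega_a$. Thus $\mathbb E[E_a]\le n/D$, and by Markov's inequality,
$$\Pr\Big(\sum_aE_a\le7Dn\Big)\ge\frac17 .$$
Combine this with Lemma 4. With probability at least $\frac17-\frac1{16}-o(1)$, decoding is correct and some staircase has $\sum_jE_{a_j}\le7n$.

There are finitely many words and staircases. So for one fixed word and staircase, this event has conditional probability bounded away from zero along a subsequence of blocklengths. Let $\kappa$ equal the $j$th hop of that staircase throughout slot $j$. Apply Lemma 9 with $k_0=0$, $R'=R$, $I_1=[1:n]$ and $P_1=7$. It gives $R\le\mathsf G(7/\nu)$.

Now let $\nu\to Db_{(k)}$. Since $\sqrt k<\sqrt6(D+1)<2.8D$, we again get $R\le\mathsf G(20/\underline b)$. Finally, $\min\{1/z,\,20/\underline b\}\le21/(z+\underline b)$. ∎

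## Appendix B: Proof of Lemma 3

By (2), $q_k(t)\ge q_k(t-1)-1$ for all $k\ge0$. Hence $q_k-q_{k-1}$ grows by at most $w_k(t)$ in round $t$. Since $p_k\ge1$,
$$0\le q_k(t)-q_{k-1}(t)\le\sum_{t'}w_k(t')\le h.\tag{7}$$

Let $\rho=e^{-1/h}$. Fix $k$, and put $E(t)=e^{q_k(t)/h}-e^{q_{k-1}(t)/h}\ge0$. We claim that
$$E(t)\le\rho E(t-1)+(1-\rho)\,w_k(t)\,e^{q_k(t)/h}.\tag{8}$$
This is clear if $E(t)=0$. Otherwise the second term attains the maximum in (2), so
$$e^{q_k(t)/h}=\rho\,e^{q_k(t-1)/h}+\big(1-\rho^{w_k(t)}\big)e^{q_k(t)/h}.$$
Subtract $e^{q_{k-1}(t)/h}\ge\rho\,e^{q_{k-1}(t-1)/h}$. Then use Bernoulli's inequality $1-\rho^w\le w(1-\rho)$, which holds for $w=0$ and for $w\ge1$. This proves (8).

Define the potential
$$\Phi_k=e^{-kd/h}\Big[\sum_{t=1}^{B-1}e^{q_k(t)/h}+\frac{e^{q_k(B)/h}}{1-\rho}\Big].$$
Sum (8) over $t$ and divide by $1-\rho$. By (7) and the hypothesis,
$$\sum_{t<B}E(t)+\frac{E(B)}{1-\rho}\le e\sum_tw_k(t)\,e^{q_{k-1}(t)/h}\le eh\cdot e^{(k-1)d/h}.$$
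Since $d/h=eh/B$, this means that
$$\Phi_k\le e^{-eh/B}(\Phi_{k-1}+eh).$$

We have $h\le1/(1-\rho)\le h+1$, so $\Phi_0\le B+h$. As $1+eh/(B+h)\le e^{eh/B}$, induction gives $\Phi_k\le B+h$ for all $k$. Consequently,
$$\sum_tp_k(t)\le B+\Phi_{k-1}\le2.2B .$$
The last term of $\Phi_N$ gives $he^{(q_N(B)-Nd)/h}\le B+h$. Since $x\ln(1+1/x)$ is increasing and $h/B\le\frac15$,
$$q_N(B)\le Nd+h\ln\Big(1+\frac Bh\Big)\le B\Big(\frac e{25}+\frac{\ln6}5\Big)<\frac B2 .\qquad∎$$

## Appendix C: Proof of Lemma 4

Extend $\omega$ to an infinite i.i.d. word. For $a,j\in[1:D]$, let $\theta(a,j)$ be the first position after $\max\{\theta(a-1,j),\theta(a,j-1)\}$ that holds the letter $j$. Set $\theta=0$ when an argument is zero. The rows $\theta(a,\cdot)$ are $D$ disjoint staircases, so it suffices to bound $\theta(D,D)$.

Trace the maximizers back from $(D,D)$ to $(1,1)$. This gives a lattice path with $2D-1$ vertices, and there are at most $4^{D-1}$ such paths. The number $\theta(D,D)$ is the time needed to find the letters of this path greedily in $\omega$.

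For a fixed path, each new letter advances the greedy search with conditional probability $1/D$. The search therefore needs more than $6D^2$ letters with probability
$$\Pr\big(\mathrm{Bin}(6D^2,1/D)\le2D-2\big)\le2^{2D-2}\Big(1-\frac1{2D}\Big)^{6D^2}\le4^{D-1}e^{-3D}.$$
The union bound over paths gives $16^{D-1}e^{-3D}\le1/16$. ∎

## Appendix D: Proof of Theorem 5

For part 1, jam only hop $k$, using an independent copy of $\mathbf X_k$ generated from an independent message. The destination's view is symmetric in the two messages. Hence the error probability is at least $1/4$ whenever there are two or more messages.

### A. Lower Bound

We use Ahlswede's elimination technique [16]. Fix small $\alpha,\delta>0$, and reserve $N$ initial segments of length $\lfloor\alpha n\rfloor$.

By [2], the Gaussian AVC with input constraint $(\Lambda_k+\delta)/\alpha$ and state constraint $(\Lambda_k+\delta/2)/\alpha$ has positive deterministic code capacity. Thus a uniform index with $K_0=e^{nR_0}$ values, for some $R_0>0$, can be decoded and forwarded reliably, with hop $k$ using segment $k$. This holds even if a jammer spends all its energy there. The cost on hop $k$ is at most $n(\Lambda_k+\delta)$.

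For the remaining channel uses, take a random code from Theorem 1 with input constraints $\Omega_k-\Lambda_k-\delta$, state constraints $\Lambda_k/(1-N\alpha)$, and error probability at most $\varepsilon$.

The states only shift the mean of the Gaussian noise. So the error probability of every deterministic code is Lipschitz in $(\mathbf s_1,\dots,\mathbf s_N)$, with constant $1/\min_k\sigma_k$. The admissible states have an $(\varepsilon\min_k\sigma_k)$-net of size $e^{O(n\ln n)}$.

Draw $K_0$ codes independently from the random code. By Hoeffding's inequality, their average error exceeds $2\varepsilon$ at a given net point with probability at most $e^{-2\varepsilon^2K_0}$. Hence some collection has average error at most $3\varepsilon$ for all admissible states.

Let the index be an extra part of the message, and use it to select the code. Letting $\alpha,\delta\to0$ proves part 2, and with it the first inequality of part 3. ∎

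### B. Upper Bound

The jammers will impersonate each relay that has not yet spent energy $n\Lambda$, and send pulses against the others. Let $N$ be large, and set
$$D=\lfloor0.4\sqrt N\rfloor,\quad T=D\lceil N^{1/6}\rceil,\quad\mu=\lceil2\log_2N\rceil,\quad\nu=(D-1)\Lambda .$$
Then $6D^2+\mu T\le N$. Consider reliable deterministic codes of rate $R$, with $n$ divisible by $T$. Put $n_\tau=\tau n/T$. Each interval $(n_\tau,n_{\tau+1}]$ lies within one of the $D$ slots.

*An informed jammer.* Draw $\omega$ as in Lemma 4. Treat the hops in order, keeping a *level* $\tau$ and a counter $j$, both initially zero. At hop $k$, the input $\mathbf X_k$ is already determined by the message and the earlier hops. The jammer is told the bit
$$\beta_k=\mathbf 1\big\{\tau<T-1\ \text{ and }\ \|X_k^{n_{\tau+1}}\|^2\le n\Lambda\big\}.$$

- If $\beta_k=1$, it draws a fresh sample from the conditional law of $X_k^{n_{\tau+1}}$ given $(\omega,\beta^k)$, and sends it, followed by zeros. It increases $j$ by one. If now $j=\mu$, it resets $j$ to zero and increases $\tau$ by one. The new level is then said to be *reached* at hop $k$.
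- If $\beta_k=0$ for the $a$th time, it sends a pulse of variance $\nu$ in slot $\omega_a$. If $a>6D^2$, it is silent.

At most $\mu T$ hops are impersonated, so all $6D^2$ pulses are used.

Each possible pair $(\omega,\beta)$ prescribes a law for every $\mathbf S_k$. Let $\mathsf P_{\omega,\beta}$ describe the system when the states are drawn independently from these laws. This is an oblivious attack, and it meets the state constraints with probability tending to one. For every event $\mathcal E$,
$$\Pr(\mathcal E,\ \text{the tests give }\beta\mid\omega)=\mathsf P_{\omega,\beta}(\mathcal E,\ \text{the tests give }\beta).\tag{9}$$
There are at most $2^N$ values of $\beta$. Hence the error probability tends to zero against the informed jammer as well.

*Impersonation hides the message.* Fix $\omega$. Suppose that level $\tau\ge1$ is reached at hop $k$ on a prefix $\beta^k$ of probability $\pi$. Let $V=Y_k^{n_\tau}$ and $c=\mathsf G(4\Lambda/\sigma^2)$. We claim that, conditioned on this prefix,
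$$H(M\mid V)\ge nR-\ln(1/\pi)-2^{-\mu}nc.\tag{10}$$

Follow the hops treated at level $\tau-1$, restricting all signals to $[1:n_\tau]$. Let $j$ be the current counter, and let $\pi'$ be the probability of the current prefix. We maintain a joint law of $M_1,\dots,M_{2^j}$ and the current signal with two properties:

(a) Each pair $(M_i,\text{signal})$ has the conditional law of $(M,\text{signal})$ given the prefix.

(b) Every value of $(M_1,\dots,M_{2^j})$ has probability at most $(e^{-nR}/\pi')^{2^j}$.

Initially take $M_1=M$. Causal relay maps, noise and pulses preserve both properties. A test is a function of the restricted signal. Conditioning on its outcome therefore preserves (a), and divides probabilities by at most the factor by which $\pi'$ shrinks, so it also preserves (b).

At an impersonated hop, take two independent copies of the joint law, and add their signals and the noise. By symmetry, (a) holds for all $2^{j+1}$ messages. The bound in (b) is squared, as required.

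At the end, $V$ is a signal of energy at most $4n\Lambda$ plus independent Gaussian noise. Thus $I(M_1,\dots,M_{2^\mu};V)\le nc$, and
$$2^\mu H(M\mid V)\ge H(M_1,\dots,M_{2^\mu}\mid V)\ge2^\mu\big(nR-\ln(1/\pi)\big)-nc .$$
This proves (10).

Let $\imath_\tau=nR+\ln\Pr(M\mid V,\beta^k,\omega)$. Call level $\tau$ *exposed* if it is reached and $\imath_\tau>n/N$. By (10), the conditional mean of $\imath_\tau$ is at most $\ln(1/\pi)+2^{-\mu}nc$. Its negative part has mean at most $1$, since $\mathbb E[e^{-\imath_\tau}]\le1$.

Apply Markov's inequality to the positive part, and sum over the finitely many prefixes and levels. Some level is exposed with probability at most
$$TN2^{-\mu}c+o(1)\le cT/N+o(1).$$
For large $N$, we have $cT/N<1/20$.

*The remaining energy.* Suppose the $a$th pulsed hop is treated at level $\tau$. Its input energy after time $n_{\tau+1}$ is at most $n(\Omega-\Lambda)$. Let $E_a$ be the part of that energy lying in slot $\omega_a$. The construction up to this hop uses only $\omega_1,\dots,\omega_{a-1}$. Hence $\mathbb E[E_a]\le n(\Omega-\Lambda)/D$.

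As in Appendix A, with probability at least $\frac17-\frac1{16}-\frac1{20}-o(1)>0$, decoding is correct, no level is exposed, and some staircase satisfies
$$\sum_jE_{a_j}\le7n(\Omega-\Lambda).\tag{11}$$
Fix $\omega$, $\beta$ and a staircase for which this event has probability bounded away from zero along a subsequence. By (9), the same is true under $\mathsf P_{\omega,\beta}$.

*The cut.* Let $\kappa(i)$ be the hop of the staircase at time $i$, and let $\tau(i)$ be the level at which that hop is treated. Both are nondecreasing. Let $i^*$ be the last time with $i^*\le n_{\tau(i^*)+1}$, and put $\tau=\tau(i^*)$. Such a time exists, since $i=1$ qualifies. By monotonicity, $i^*=n_{\tau+1}$.

Let $i_0=n_\tau$, and let $k_0$ be the hop at which level $\tau$ is reached, with $k_0=0$ if $\tau=0$. On $I_1=(n_\tau,n_{\tau+1}]$, the map $\kappa$ is constant and exceeds $k_0$, and the energy on the cut is at most $n\Omega$. On $I_2=(i^*,n]$, every time satisfies $i>n_{\tau(i)+1}$, so the energy on the cut is bounded by (11).

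Let $\mathcal A$ be the event that the first $k_0$ tests give $\beta^{k_0}$ and level $\tau$ is not exposed. If $\tau=0$, let it be the sure event. It is determined by $\Psi$, and by the definition of exposure,
$$\mathsf P_{\omega,\beta}(M=m,\mathcal A\mid V)\le e^{-n(R-1/N)}.$$
Lemma 9, together with $\mathsf G(x)\le x/2$, gives
$$R\le\frac1N+\frac1T\,\mathsf G\Big(\frac{T\Omega}\nu\Big)+\frac{7(\Omega-\Lambda)}{2\nu}.$$
Multiply by $\sqrt N$ and let $N\to\infty$. The first two terms vanish, and the third tends to $8.75\,(\Omega-\Lambda)/\Lambda$. ∎

## Appendix E: Proof of Theorem 6

*Part 1.* Let $D=\lceil N/2\rceil$, and draw $a$ uniformly from $[0:N-D]$. For each $j\in[1:D]$, send a pulse of variance $\nu<D\Lambda$ on hop $a+j$ in slot $j$.

Different values of $a$ use different pairs of hop and slot. So the expected energy allotted to the pulsed pairs is at most $nN\Omega/(N-D+1)<2n\Omega$. By Markov's inequality, that energy is at most $2n\Omega$ with probability bounded away from zero. Fixing $a$ and applying Lemma 9 gives $R\le\mathsf G(2\Omega/\nu)$. Let $\nu\to D\Lambda$.

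*Part 2.* The converse follows from white Gaussian jamming on one hop, since feedback does not increase the capacity of a memoryless Gaussian channel.

For achievability, use $F$ frames of $F$ blocks each, with block length $\ell=\lfloor n/F^2\rfloor$. The relays decode and forward frame by frame, at a cost of $N-1$ frames. Consider one hop, and fix $\gamma<\Omega/(\sigma^2+\Lambda)$.

Codewords have i.i.d. $\mathcal N(0,1)$ entries, scaled by $\sqrt{P_t}$ in block $t$. Let $v_t=\sigma^2+\|\mathbf s_t\|^2/\ell$, which lies in $[\sigma^2,\sigma^2+2F^2\Lambda]$. The receiver rounds $\|\mathbf y_t\|^2/\ell-P_t$ to a fixed grid in that interval, and feeds back the result $\hat v_t$. For a fine enough grid, $|\hat v_t-v_t|\le\delta$ with probability tending to one. The transmitter sets $P_{t+1}=\gamma\hat v_t$, with $\hat v_0=\sigma^2$.

The total energy is at most $n\gamma(\sigma^2+\Lambda+\delta)+o(n)$, which is below $n\Omega$ for small $\delta$. As before, a node falls silent rather than exceed its constraint.

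Write $\varphi_v$ for the white Gaussian density of variance $v$. The decoder applies a threshold to the product, over the blocks of a frame, of
$$\varphi_{\hat v_t}\big(\mathbf y_t-\sqrt{P_t}\,\mathbf c_t\big)\big/\varphi_{\hat v_t+P_t}(\mathbf y_t).$$
For a wrong codeword $\mathbf c$, the product has mean one. For the true codeword, with probability tending to one, its logarithm divided by $F\ell$ is at least
$$\frac1F\sum_t\mathsf G\Big(\gamma\frac{\hat v_{t-1}}{\hat v_t}\Big)-\frac\delta{\sigma^2}-o(1)\ \ge\ \mathsf G\Big(\gamma\big(1+2F^2\Lambda/\sigma^2\big)^{-1/F}\Big)-\frac\delta{\sigma^2}-o(1).$$
The inequality uses the convexity of $x\mapsto\mathsf G(\gamma e^x)$ and a telescoping sum. By Markov's inequality and the union bound, every smaller rate is decoded reliably. Let $F\to\infty$, $\delta\to0$ and $\gamma\to\Omega/(\sigma^2+\Lambda)$. ∎

## Appendix F: Proof of Corollary 7

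For the lower bound, let each node use only the next band.

For the upper bound, merge the nodes $[(a-1)r+1:ar]$ into one node, for each $a\in[1:N/r]$. A merged node can generate its internal signals itself, and all its other inputs come from the preceding merged node. By the Cauchy–Schwarz inequality, those inputs have total energy at most $r^2n\Omega$ over its $r$ bands.

Interleave the bands. The result is a code of length $rn$ and rate $R/r$ for a line of $N/r$ hops with input constraint $r\Omega$. The attacks in the upper bound of Appendix A are Gaussian, with equal variance in the $r$ bands. They therefore satisfy the state constraint of each band with probability tending to one, and that upper bound applies. ∎

## References

[1] B. Hughes and P. Narayan, "Gaussian arbitrarily varying channels," *IEEE Trans. Inf. Theory*, vol. 33, 1987.

[2] I. Csiszár and P. Narayan, "Capacity of the Gaussian arbitrarily varying channel," *IEEE Trans. Inf. Theory*, vol. 37, 1991.

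[3] U. Pereg and Y. Steinberg, "The arbitrarily varying Gaussian relay channel with sender frequency division," arXiv:1805.12595.

[4] U. Pereg and Y. Steinberg, "The arbitrarily varying relay channel," *Entropy*, vol. 21, art. 516, 2019.

[5] A. El Gamal and S. Zahedi, "Capacity of a class of relay channels with orthogonal components," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[6] I. Shomorony and A. S. Avestimehr, "Worst-case additive noise in wireless networks," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[7] O. Kosut and J. Kliewer, "Equivalence for networks with adversarial state," arXiv:1404.6701.

[8] W. M. Hoza and L. J. Schulman, "The adversarial noise threshold for distributed protocols," arXiv:1412.8097.

[9] E. Domanovitz, A. Khisti, W.-T. Tan, X. Zhu and J. Apostolopoulos, "Streaming erasure codes over multi-hop relay network," arXiv:2006.05951.

[10] L. R. Ford and D. R. Fulkerson, "Constructing maximal dynamic flows from static flows," *Oper. Res.*, vol. 6, 1958.

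[11] B. Haeupler, D. Wajc and G. Zuzic, "Network coding gaps for completion times of multiple unicasts," *Proc. IEEE FOCS*, 2020.

[12] P. W. Glynn and W. Whitt, "Departures from many queues in series," *Ann. Appl. Probab.*, vol. 1, 1991.

[13] T. M. Cover, "Broadcast channels," *IEEE Trans. Inf. Theory*, vol. 18, 1972.

[14] P. Pakzad, C. Fragouli and A. Shokrollahi, "Coding schemes for line networks," arXiv:cs/0508124.

[15] S. Arora, E. Hazan and S. Kale, "The multiplicative weights update method: a meta-algorithm and applications," *Theory Comput.*, vol. 8, 2012.

[16] R. Ahlswede, "Elimination of correlation in random codes for arbitrarily varying channels," *Z. Wahrsch. verw. Gebiete*, vol. 44, 1978.
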